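\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\eps}{\varepsilon}

\title{Successor Features for Iterated Concave Utilities:\\ A Linear--Exponential Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successor features summarize a policy so that it can be evaluated at once on any reward that is linear in $d$ given features. We determine which iterated risk measures admit a compact summary of this kind. We treat all law-invariant concave one-step utilities, in finite episodic MDPs where the task norm and the total feature norm along a trajectory are bounded. If the risk premium is at most a constant times the variance on each bounded range, then at any fixed accuracy $\eps$, $O(d)$ features suffice for all horizons and state spaces. Each feature obeys the ordinary risk-aware Bellman equation, evaluation is an inner product, and generalized policy improvement loses at most $2\eps$. For every other utility, including iterated CVaR, there is a fixed reward scale and accuracy at which any summary needs $2^{\Omega(d)}$ bits at long horizons. For unit-norm tasks and utilities no more risk-averse than the entropic utility with parameter $\beta$, our construction has size $d\exp(O((1+|\beta|)/\eps^2))$. For large $|\beta|$ and small $\eps$, this exponent is optimal over that class. Finally, for a class of analytic utilities that includes the entropic one, $\mathrm{poly}(1/\eps)$ random complex-valued features answer any fixed query with high probability.
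\end{abstract}

\section{Introduction}

Transfer in \emph{reinforcement learning} (RL) often rests on two operations \cite{barreto17}. \emph{Generalized policy evaluation} (GPE) scores stored policies on a new task without further interaction, and \emph{generalized policy improvement} (GPI) acts greedily on these scores. When rewards are linear in $d$ features and the agent is risk-neutral, GPE needs only $d$ numbers per state and action, the \emph{successor features} (SFs). This number grows with neither the horizon nor the state space.

Gimelfarb et al.\ \cite{gimelfarb21} brought both operations to the entropic utility, using a mean-variance approximation for GPE. They noted that their analysis of GPI extends to all \emph{iterated concave utilities} \cite{rusz10}, and left GPE for that class as an open problem. The difficulty is that an iterated utility depends on when uncertainty is resolved, so even the full distribution of the feature return does not determine it. Before asking how to learn a summary for such an objective, one has to ask whether a compact summary exists. We answer this question for every law-invariant concave utility.

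\paragraph{Contributions.}
We work in finite episodic MDPs with bounded task norm and bounded total feature norm. Our main result is a dichotomy (Theorem~\ref{thm:main}). If the risk premium of a utility is bounded by a multiple of the variance on each bounded range, then at fixed accuracy it has SFs of size $O(d)$. Otherwise, at some fixed reward scale and accuracy, it needs $2^{\Omega(d)}$ bits at long horizons. Thus variance, which enters \cite{gimelfarb21} as an approximation, marks the exact boundary of horizon-independent GPE.

The positive half is constructive (Theorem~\ref{thm:upper}). One fixed set of pseudo-rewards serves all MDPs, policies and tasks, and the usual GPI rule has a loss independent of the horizon. The negative half holds for arbitrary encodings and unlimited computation (Theorem~\ref{thm:lower}). It covers every coherent utility except the mean. We then study the dependence on accuracy. Our exponent is optimal over the utilities that dominate a sufficiently risk-averse entropic utility (Theorem~\ref{thm:sharp}), while analytic utilities have randomized SFs of size polynomial in $1/\eps$ (Theorem~\ref{thm:analytic}).

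\paragraph{Related Work.}
The closest work is \cite{gimelfarb21}, whose evaluation has an $O(\beta^2)$ bias and whose GPI bound grows linearly with the horizon. Distributional successor measures \cite{wiltzer24} give zero-shot evaluation of risk measures of the total return. These overlap with iterated utilities essentially only in the entropic case \cite{kupper09}. The classifications in \cite{rowland19,marthe23} concern exact dynamic programming for a single reward. Robust SFs \cite{nikulski26} transfer expected returns across a linear family of dynamics, and \cite{mortensen26} characterizes the iterated optimized certainty equivalents that can be learned for one tabular task. To our knowledge, neither compact SFs nor lower bounds on their size were known for general iterated utilities (Table~\ref{tab:lit}).

Several of our tools come from elsewhere. Our criterion is a uniform version of second-order risk aversion \cite{segal90}. That one-step risk measures generally need rescaling when iterated many times is familiar from continuous-time limits \cite{stadje10}. Random pseudo-rewards are used for risk-neutral transfer in \cite{chen23}, and one-sided bounds from averaging soft value functions appear in \cite{haarnoja18}. Our task encoding uses random hyperplane hashing \cite{charikar02}, and our lower bounds reduce from the index problem \cite{kremer99,nayak99}. Lemma~\ref{lem:global} is a discrete-time counterpart of analyticity results for quadratic backward SDEs \cite{kramkov16} and of the reverse H\"older inequality for BMO martingales \cite{kazamaki94}.

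\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}\toprule
 & Objective & Arbitrary Accuracy & Size Lower Bound\\\midrule
SFs \cite{barreto17} & expected return & \checkmark & $\times$\\
Risk-aware SFs \cite{gimelfarb21} & entropic utility & $\times$ & $\times$\\
Successor measures \cite{wiltzer24} & risk of the total return & \checkmark & $\times$\\
\textbf{This paper} & iterated concave utilities & \checkmark & \checkmark\\\bottomrule
\end{tabular}
\caption{Representations for zero-shot policy evaluation.}
\label{tab:lit}
\end{table}

\section{Preliminaries}

\subsection{Markov Decision Process}

A \emph{Markov decision process} (MDP) has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, a transition function $P$, and time steps $h=0,\dots,T-1$. Policies are deterministic and Markov. Each transition emits a feature vector $\ph_h(s,a,s')\in\R^d$, and a \emph{task} $\w\in\R^d$ has reward $\w\cdot\ph_h$. Throughout, we assume that in the Euclidean norm
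\begin{equation}\label{eq:norm}
\|\w\|\le R,\qquad \textstyle\sum_t\|\ph_t\|\le1\quad\text{along every possible trajectory.}
\end{equation}
Returns therefore lie in $[-R,R]$. Terminal features and discounted features $(1-\gamma)\gamma^t\ph$ with $\|\ph\|\le 1$ satisfy \eqref{eq:norm} for every $T$. Undiscounted rewards of order one per step correspond to $R$ of order $T$.

\subsection{Iterated Utility Maximization}

A \emph{concave utility} $U$ assigns a real number to each finitely valued random variable on an atomless probability space. It depends only on the law of its argument, is monotone and concave, and satisfies $U[0]=0$ and $U[X+c]=U[X]+c$ for constants $c$. It is \emph{coherent} if also $U[\lambda X]=\lambda U[X]$ for $\lambda\ge0$. Two examples are
\[
U_\beta[X]=\tfrac1\beta\log\E e^{\beta X},\qquad
\mathrm{CVaR}_\alpha[X]=\min\{\E[\xi X]:0\le\xi\le1/\alpha,\ \E\xi=1\},
\]
with $\beta<0$ and $0<\alpha<1$. The first is the \emph{entropic utility}, and the second is coherent. The \emph{iterated utility} of a policy $\pi$ is given by $\Q_T^\pi=0$ and
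\begin{equation}\label{eq:bellman}
\Q_h^\pi(s,a;\w)=U\big[\w\cdot\ph_h(s,a,s')+\Q_{h+1}^\pi(s',\pi_{h+1}(s');\w)\big],\qquad s'\sim P(\cdot|s,a).
\end{equation}

It is convenient to unroll this recursion. A \emph{tree} is a finite rooted tree with positive transition probabilities and all leaves at the same depth. For a payoff $X$ on the leaves, $V[X]$ is the root value obtained by applying $U$ at each node, from the leaves upward. Then $\Q_h^\pi(s,a;\w)=V[\sum_t\w\cdot\ph_t]$ on the tree of trajectories from $(h,s,a)$. The map $V$ is monotone and concave, commutes with adding constants, and satisfies $\min X\le V[X]\le\max X$. We write $\PP$ and $\E$ for the law of the leaf and its expectation.

\subsection{Transfer Learning}

Our positive results use the following form of SFs. Fix functions $f_1,\dots,f_N$ on $\R^d$, called \emph{probes}, and a \emph{task encoding} $\bm\kappa(\w)\in\R^N$. The SFs of $\pi$ are its iterated utilities under the probe rewards, and GPE is an inner product:
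\begin{align}
\psi_{h,j}^\pi(s,a)&=U\big[f_j(\ph_h(s,a,s'))+\psi_{h+1,j}^\pi(s',\pi_{h+1}(s'))\big],\qquad\psi^\pi_{T,j}=0,\label{eq:sf}\\
\tilde\Q_h^\pi(s,a;\w)&=\bm\psi_h^\pi(s,a)\cdot\bm\kappa(\w).\label{eq:gpe}
\end{align}
Given source policies $\pi_1,\dots,\pi_n$, the GPI policy for task $\w$ is
\begin{equation}\label{eq:gpi}
\pi_h(s)\in\argmax_a\max_i\tilde\Q_h^{\pi_i}(s,a;\w).
\end{equation}
Classical SFs are the case $U=\E$, $f_j(\ph)=\phi_j$ and $\bm\kappa(\w)=\w$.

Our negative results allow much more. An encoder sees the MDP, its features, a policy and an initial pair $(s,a)$, and writes a fixed number of bits. A decoder sees these bits and $\w$. Both know $U,d,T,R,\eps$ and may share randomness. Let $B_U(d,T,R,\eps)$ be the least number of bits for which, on each input and each task, the decoder is within $\eps$ of $\Q_0^\pi(s,a;\w)$ with probability at least $2/3$. Rounding the coordinates of $\bm\psi$ turns accurate SFs into such a scheme. So does tabulating $\Q$ on a net of tasks, which at fixed $R$ and $\eps$ takes $2^{O(d)}$ bits.

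\section{Risk-Aware Transfer with Iterated Utilities}

\subsection{A Motivating Example}

Suppose that a policy tosses $T$ fair coins and then receives a feature vector determined by the outcomes. For two equally likely values, $\mathrm{CVaR}_{1/2}$ is their minimum. The iterated utility is therefore the minimum of $\w\cdot\ph$ over all $2^T$ leaves. If the leaf features are nearly orthogonal, each leaf decides the value of some task, and a summary has to remember all of them. Tossing the coins in a single step would leave the law of the feature return unchanged, but would give the average over the worse half of the leaves.

Under the entropic utility, changing one leaf moves the value by at most $2^{-T}e^{2|\beta|R}/|\beta|$. This suggests that the size of a summary is governed by how rare an event can be while still affecting the utility.

\subsection{Which Utilities Admit Successor Features?}

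For $0<c\le M$, define
\[
p_T(M,c)=\inf\{\PP(E):\ E\text{ is a set of leaves of a tree of depth }T,\ V[-M\one_E]\le-c\}.
\]
Adding deterministic steps shows that $p_T$ is non-increasing in $T$. Call $U$ \emph{variance-bounded} if for every $M$ there is a constant $C$ such that
\begin{equation}\label{eq:vb}
\E X-U[X]\le C\Var X\qquad\text{whenever }|X|\le M.
\end{equation}
The following lemma connects this one-step condition with long horizons.

\begin{lemma}\label{lem:rare}
Let $U$ be a concave utility. Then:
\begin{enumerate}[label=(\arabic*),noitemsep]
\item if $U$ is variance-bounded, then $\inf_Tp_T(M,c)>0$ for all $0<c\le M$;
\item if it is not, then $\inf_Tp_T(M,1)=0$ for some $M\ge1$;
\item if $U$ is coherent and $U\ne\E$, then $p_T(1,\frac12)\le2e^{-cT}$ for some $c>0$ and all $T$.
\end{enumerate}
\end{lemma}

A proof is given in Appendix~\ref{app:rare}. Our main result is the following.

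\begin{theorem}[\bfseries Dichotomy]\label{thm:main}
Let $U$ be a concave utility, and assume \eqref{eq:norm}.
\begin{enumerate}[label=(\Roman*)]
\item If $U$ is variance-bounded, then for all $R,\eps>0$ and $d\ge1$ there are $N\le C(U,R,\eps)\,d$ probes and a task encoding with the following property. For every MDP, horizon, set of source policies and task, and at every $(h,s,a)$,
\[
|\tilde\Q_h^{\pi_i}-\Q_h^{\pi_i}|\le\eps\quad\text{for all }i,\qquad \Q_h^\pi\ge\max_i\Q_h^{\pi_i}-2\eps,
\]
where $\pi$ is the GPI policy \eqref{eq:gpi}.
\item If $U$ is not variance-bounded, there are $R,\eps,c>0$ such that $\sup_TB_U(d,T,R,\eps)\ge e^{cd}/26$ for all $d$.
\end{enumerate}
\end{theorem}

Case (I) contains every \emph{optimized certainty equivalent} (OCE) $\sup_t\{t+\E u(X-t)\}$ \cite{bental07} for which $u$ is concave and non-decreasing, $u(0)=0$, $u'(0)=1$, and $u'$ is locally Lipschitz. Indeed, taking $t=\E X$ gives \eqref{eq:vb}. This includes the entropic and monotone mean-variance \cite{maccheroni09} utilities. By Lemma~\ref{lem:rare}, case (II) contains every coherent utility except the mean. Theorem~\ref{thm:main} follows from Lemma~\ref{lem:rare} and the next two theorems, which bound the size from above and below in terms of $p_T$.

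\subsection{Risk-Aware Generalized Policy Evaluation and Improvement}

We arrange the probes in $m$ tables of $2^k$ entries. A task is hashed to $k$ signs per table, and these select one probe from each table. The estimate \eqref{eq:gpe} is the average of the $m$ selected values. In high dimension a selected probe is far from the task as a vector, but its reward is close to the task reward on most features. Appendix~\ref{app:hash} gives the construction.

\begin{theorem}[\bfseries GPE and GPI]\label{thm:upper}
For all integers $d,k\ge1$ and $R>0$ there are $N\le de^{4k}$ probes and a task encoding $\bm\kappa$, with values in the probability simplex, such that the following hold for every concave utility $U$, every MDP and task satisfying \eqref{eq:norm}, all source policies, and all $(h,s,a)$.
\begin{enumerate}[label=(\alph*)]
\item The GPI policy satisfies $\Q_h^\pi\ge\max_i\tilde\Q_h^{\pi_i}-6R/\sqrt k$.
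\item Let $0<\eps\le R$. Then $|\tilde\Q_h^{\pi_i}-\Q_h^{\pi_i}|\le\eps$ for all $i$, and $\Q_h^\pi\ge\max_i\Q_h^{\pi_i}-2\eps$, provided that either
\begin{align}
&U\ge U_\beta\quad\text{and}\quad k\ge36(1+|\beta|R)R^2/\eps^2,\qquad\text{or}\label{eq:k1}\\
&p:=p_T(10R^2/\eps,R)>0\quad\text{and}\quad k\ge800\,(R/\eps)^2\log\big(40R/(\eps p)\big).\label{eq:k2}
\end{align}
\end{enumerate}
\end{theorem}

Part (a) holds for every concave utility, so the estimates always certify a lower bound on the utility of the transferred policy. It has no factor $T$ because, by concavity, an average of solutions of \eqref{eq:sf} is a subsolution of the Bellman equation for the averaged reward. The proofs of (a) and of (b) under \eqref{eq:k1} do not use law invariance, and allow the one-step utility to vary with time, state and action as in \cite{rusz10}. They are given in Appendix~\ref{app:upper}.

\subsection{Lower Bounds}

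Rare events that affect the utility can be used to store information.

\begin{theorem}\label{thm:lower}
For every concave utility $U$ and $0<\eps\le R/6$,
\[
B_U(d,T+1,R,\eps)\ge\frac1{13}\left\lfloor\min\left\{\frac{\eps}{2R\,p_T(R,6\eps)},\ \exp\Big(\frac{d\eps^2}{4R^2}\Big)\right\}\right\rfloor,
\]
where $1/0=\infty$. With one more feature and tasks of norm $\sqrt2R$, as many bits are needed merely to select, from two source policies, one whose utility is within $\eps$ of the better.
\end{theorem}

For standard utilities, Theorems~\ref{thm:upper} and~\ref{thm:lower} give explicit rates.

\begin{corollary}\label{cor:rates}
Let $R=1$, $\eps=1/12$ and $T\ge1$. Then $B_U(d,T+1,R,\eps)\ge\frac1{13}\lfloor\min\{e^K/48,e^{d/576}\}\rfloor$, where
\begin{enumerate}[label=(\arabic*),noitemsep]
\item $K=c(U)T$ with $c(U)>0$, if $U$ is coherent and $U\ne\E$;
\item $K=T\log(1/\alpha)$, if $U=\mathrm{CVaR}_\alpha$;
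\item $K=|\beta|/2$, if $U=U_\beta$.
\end{enumerate}
In cases (2) and (3), $de^{O(1+K)}$ probes suffice.
\end{corollary}

The size given by \eqref{eq:k1} is exponential in $|\beta|/\eps^2$. Over the class of utilities to which it applies, no representation can improve this exponent by more than a constant factor.

\begin{theorem}[\bfseries Optimality]\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For every $\beta\le-80$ there is a concave utility $U\ge U_\beta$ such that, for all $0<\eps\le c$ and $d\ge|\beta|/\eps^2$,
\[
\sup_TB_U(d,T,1,\eps)\ge c\exp(c|\beta|/\eps^2).
\]
\end{theorem}

This utility is built for the purpose, and its hard instances have very long horizons. The results of this section are proved in Appendices~\ref{app:lower} and~\ref{app:sharp}.

\subsection{Polynomial Size for Analytic Utilities}

Let $u:\R\to\R$ be real-analytic with $u(0)=0$, $u'(0)=1$, $u'>0$ and $u''<0$. We call $U$ \emph{analytic} if it is the OCE of such a $u$, or its \emph{shortfall utility} \cite{follmer02}, which is the root $t$ of $\E u(X-t)=0$. Both are concave utilities, and $u(x)=(e^{\beta x}-1)/\beta$ gives $U_\beta$. For these utilities, we show that \eqref{eq:sf} stays well defined for rewards with a small imaginary part, however long the horizon. Circularly symmetric complex noise in the probes then averages out, by the mean value property of holomorphic functions.

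\begin{theorem}[\bfseries Complex Successor Features]\label{thm:analytic}
Let $U$ be analytic and $R>0$. There is $C=C(U,R)$ such that, for all $d$ and $\eps,\delta\in(0,1)$, one can draw $N=\lceil(2/\eps)^C\log(2/\delta)\rceil$ complex-valued probes and a real task encoding at random with the following property. For each fixed MDP and task satisfying \eqref{eq:norm}, policy $\pi$ and $(h,s,a)$, with probability at least $1-\delta$,
\[
\big|\operatorname{Re}\bm\psi_h^\pi(s,a)\cdot\bm\kappa(\w)-\Q_h^\pi(s,a;\w)\big|\le\eps .
\]
Here $\bm\psi$ solves \eqref{eq:sf} for the holomorphic extension of $U$.
\end{theorem}

For $\eps\le R$, rounding tasks to an $\eps$-net and taking a union bound gives accuracy $2\eps$ for all tasks, all $(h,s,a)$ and $n$ policies at once. The cost is that $\log(2/\delta)$ becomes $d\log(3R/\eps)+\log(2nT|\mathcal S||\mathcal A|/\delta)$. In particular, polynomially many Bellman equations reduce the bias of mean-variance GPE for $U_\beta$ to any desired level. The construction is in Appendix~\ref{app:complex} and the proof in Appendix~\ref{app:analytic}.

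\section{Conclusion}

Under the normalization \eqref{eq:norm}, a law-invariant concave utility has horizon-independent SFs of subexponential size in $d$, at every reward scale and accuracy, exactly when it is variance-bounded. In that case the size can be taken linear in $d$, and the SFs keep their Bellman equation, their linear readout and their compatibility with GPI.

Our results concern the size of a representation. They assume that \eqref{eq:sf} is solved exactly, and do not bound the number of samples needed to do so. The constants are large, and we make no claim of practical efficiency. Two questions remain open: which variance-bounded utilities beyond the analytic ones have SFs of size polynomial in $1/\eps$, and what the best exponent in Theorem~\ref{thm:analytic} is.

\appendix

\section{Mathematical and Algorithmic Details}

This section defines the two families of probes. We write $\clip(x;c)$ for the projection of $x$ onto $[-c,c]$.

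\subsection{Hashed Probes}\label{app:hash}

For $x$ in the unit ball of $\R^d$, let $\hat x$ be obtained by rounding each coordinate toward zero to a multiple of $1/\sqrt{kd}$. Then $\|\hat x\|\le1$ and $\|x-\hat x\|\le1/\sqrt k$. Let $\mathcal G$ be the set of grid points in the unit ball. The grid cubes centered at these points lie in the ball of radius $3/2$, so comparing volumes gives $|\mathcal G|\le(7\sqrt k)^d$.

Let $m=\lceil de^k\log(49k)\rceil$. Draw independent standard Gaussian vectors $g_{jl}\in\R^{d+1}$ for $j\le m$ and $l\le k$. Let $c_0=1/\E|G|\approx1.253$, where $G$ is standard normal. For $b\in\{\pm1\}^k$, let $\theta_{j,b}$ consist of the first $d$ coordinates of $\frac{c_0}k\sum_lb_lg_{jl}$. The probes are
\[
f_{j,b}(\ph)=R\|\ph\|\clip(\theta_{j,b}\cdot\hat x;1),\qquad x=\ph/\|\ph\|,\qquad f_{j,b}(0)=0.
\]
There are $m2^k\le de^{4k}$ of them. For $v\in\mathcal G$, put $\bar v=(v,\sqrt{1-\|v\|^2})$ and $b_j(v)=(\operatorname{sign}(g_{jl}\cdot\bar v))_{l\le k}$. Given a task $\w$, let $v$ be the rounding of $\w/R$. Then $\bm\kappa(\w)$ is the uniform distribution on the $m$ indices $(j,b_j(v))$.

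\subsection{Complex Probes}\label{app:complex}

The parameters $r,\sigma,\Lambda>0$ are fixed in Appendix~\ref{app:analytic}. For $\theta=\theta'+i\theta''\in\mathbb C^d$, let
\[
f_\theta(\ph)=\clip(\theta'\cdot\ph;2R\|\ph\|)+i\clip(\theta''\cdot\ph;r\|\ph\|/4),\qquad
L_\w(\theta)=\exp\Big(\frac{\theta'\cdot\w-\|\w\|^2/2}{\sigma^2}\Big).
\]
Draw $\theta_1,\dots,\theta_N$ with all real and imaginary coordinates independent $\mathcal N(0,\sigma^2)$. The probes are $f_{\theta_j}$, and $\kappa_j(\w)=\min\{L_\w(\theta_j),\Lambda\}/N$.

\section{Proofs of Theoretical Results}

\subsection{Auxiliary Results}

For $\xi\ge0$ with $\E\xi=1$, the Gibbs variational inequality and $\log\xi\le\xi-1$ give
\begin{equation}\label{eq:gibbs}
U_\beta[X]\le\E[\xi X]+\E[\xi\log\xi]/|\beta|\le\E[\xi X]+\Var(\xi)/|\beta|.
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold on every tree.
\begin{enumerate}[label=\textbf{A\arabic*}]
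\item For each $X$ there is a law $\nu$ on the leaves, said to \emph{support} $V$ at $X$, such that $V[Y]\le V[X]+\E_\nu[Y-X]$ for all $Y$. If $|X|\le R$, then $V[Y]\le\E_\nu Y+2R$ for all $Y$.
\item If $U\ge U_\beta$, and a law $\nu$ satisfies $V[Y]\le\E_\nu Y+c$ for all $Y$, then $\E_\nu Z\le|\beta|c+\log\E e^Z$ for all $Z$.
\item Run two independent trees of equal depth in parallel. The value of a payoff $X$ on the product tree is at most the value of $\E'X$ on the first tree, where $\E'$ averages over the second.
\end{enumerate}
\end{lemma}

\begin{proof}
For \textbf{A1}, take a supergradient of $V$ at $X$. Its entries are non-negative by monotonicity, and sum to one because $V$ commutes with adding constants.

For \textbf{A2}, iterating $U_\beta$ gives $U_\beta$, so $V\ge U_\beta$. Hence $-\frac1{|\beta|}\log\E e^Z\le V[-Z/|\beta|]\le c-\E_\nu Z/|\beta|$.

For \textbf{A3}, first let $Z,Z'$ be independent and finitely valued. Write $Z'=q(\omega)$, where $q$ is a step function and $\omega$ is uniform on $\R/\mathbb Z$ and independent of $Z$. The variables $F(Z,q(\omega+l/n))$, $l=1,\dots,n$, have the same law, and their average tends uniformly to $\E[F(Z,Z')|Z]$. Since $U$ is concave and 1-Lipschitz in the supremum norm, $U[F(Z,Z')]\le U[\E[F(Z,Z')|Z]]$. Now induct on the depth. Let $(Z,Z')$ be the first step of the two trees, and let $V_Z$ denote the value on the subtree of the first tree below $Z$. The value of $X$ is at most
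\[
U\big[V_Z[\E'[X|Z']]\big]\le U\big[\E_{Z'}V_Z[\E'[X|Z']]\big]\le U\big[V_Z[\E'X]\big],
\]
where the last step uses concavity of $V_Z$.
\end{proof}

\begin{lemma}\label{lem:index}
Fix tasks $\w_1,\dots,\w_n$ and $t\in\R$. Suppose that for each $b\in\{0,1\}^n$ there is an instance of horizon $T$ whose utility on $\w_i$ is above $t+\eps$ when $b_i=0$ and below $t-\eps$ when $b_i=1$. Then $B_U(d,T,R,\eps)\ge n/13$.
\end{lemma}

\begin{proof}
Let $b$ be uniform. Comparing the decoder's output with $t$ recovers each $b_i$ with probability at least $2/3$. By Fano's inequality and subadditivity of entropy, the message carries at least $n(1-H_2(1/3))\ge n/13$ bits about $b$ given the shared randomness, where $H_2$ is the binary entropy.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rare}}\label{app:rare}

\emph{(1)} Let $C>0$ satisfy \eqref{eq:vb}, and let $|X|\le M$. We use the truncation behind monotone mean-variance preferences \cite{maccheroni09}. Choose $t$ so that $\xi=2C(t-X)_+$ has mean one, and put $Y=\min(X,t)=t-\xi/(2C)$. Since $t>\min X$, we have $|Y|\le M$. Also $\E[\xi X]=\E[\xi Y]=\E Y-2C\Var Y$ and $\Var\xi=4C^2\Var Y$. By \eqref{eq:gibbs},
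\[
U[X]\ge U[Y]\ge\E Y-C\Var Y=\E[\xi X]+\Var(\xi)/(4C)\ge U_{-4C}[X].
\]
All node values of the payoff $-M\one_E$ lie in $[-M,0]$. Hence
\[
V[-M\one_E]\ge U_{-4C}[-M\one_E]\ge-\PP(E)e^{4CM}/(4C),
\]
and so $p_T(M,c)\ge4Cce^{-4CM}$ for all $T$.

\emph{(2)} After centering, there is $M_0$ such that for each $n$ some $X$ has $\E X=0$, $|X|\le M_0$ and $\varrho:=-U[X]>n\Var X$. Note that $0<\varrho\le M_0$. Start a walk at $W_0=-1$, with independent increments distributed as $X+\varrho$, and freeze it when it leaves $(-2,0)$. Run it for $T=\lceil2/\varrho\rceil$ steps. Since $U[X+\varrho]=0$, the value of the payoff $W_T$ at each node is the current position. Thus $V[W_T]=-1$.

Let $E=\{W_T<0\}$ and $M=2+M_0$. Then $W_T\ge-M\one_E$, so $V[-M\one_E]\le-1$. If all partial sums of the $T$ copies of $X$ lie in $(-1,1)$, then the unfrozen walk stays above $-2$ and is positive at time $T$, so $E$ does not occur. Kolmogorov's maximal inequality now gives $\PP(E)\le T\Var X\le(2+\varrho)/n\le M/n$.

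\emph{(3)} Take $X$ with $U[X]\ne\E X$. Let $p$ be its law, and let $q$ support the one-step tree at $X$. Taking $Y=0$ and $Y=2X$ in \textbf{A1} gives $U[X]=\E_qX$. Hence $q\ne p$, and $U[Y]\le\E_qY$ for all $Y$ on this tree. On the tree of $T$ independent steps, $V[Y]\le\E[LY]$, where $L$ is the likelihood ratio of $q^{\otimes T}$ to $p^{\otimes T}$. We have $\E\sqrt L=A^T$ with $A=\sum\sqrt{pq}\in(0,1)$. Let $E=\{\sqrt L>A^{-T}/2\}$. Then $\E[L\one_{E^c}]\le1/2$, so $V[-\one_E]\le-1/2$. Markov's inequality gives $\PP(E)\le2A^{2T}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the probes of Appendix~\ref{app:hash}, and write $\avg_j$ for the average over $j\le m$. For $v,x\in\mathcal G$, put $e_j(v,x)=\clip(\theta_{j,b_j(v)}\cdot x;1)-v\cdot x$.

\begin{lemma}\label{lem:sampler}
With probability at least $1-(49k)^{-d}$, we have $\avg_j\exp(ke_j(v,x)^2/8)\le4$ for all $v,x\in\mathcal G$.
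\end{lemma}

\begin{proof}
Write $(x,0)=(v\cdot x)\bar v+x^\perp$ with $x^\perp\perp\bar v$. Then $\theta_{j,b_j(v)}\cdot x$ has the law of
\[
\frac{c_0}k\sum_{l\le k}\big((v\cdot x)|G_l|+\|x^\perp\|G_l'\big),
\]
with independent standard normals $G_l,G_l'$. This function has mean $v\cdot x$ and is $c_0/\sqrt k$-Lipschitz. Clipping does not increase the distance to $v\cdot x$. By Gaussian concentration, $\Pr(|e_j|>t)\le2e^{-kt^2/(2c_0^2)}\le2e^{-kt^2/4}$. Thus $Y_j=\exp(ke_j^2/8)$ satisfies $\Pr(Y_j>y)\le2/y^2$ for $y\ge1$, and $\E Y_j\le3$. The $Y_j$ are independent and lie in $[1,e^{k/2}]$. Hoeffding's inequality gives $\Pr(\avg_jY_j>4)\le\exp(-2me^{-k})\le(49k)^{-2d}$. There are at most $(49k)^d$ pairs $(v,x)$.
\end{proof}

Fix an outcome for which the lemma holds, and a task $\w$ with rounding $v$. Write $f_j=f_{j,b_j(v)}$ and $\bar f=\avg_jf_j$. Accounting for the two roundings,
\begin{equation}\label{eq:point}
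|f_j(\ph)-\w\cdot\ph|\le R\|\ph\|\big(|e_j(v,\hat x)|+2/\sqrt k\big),\qquad x=\ph/\|\ph\|.
\end{equation}
Jensen's inequality gives $\avg_j|e_j|\le\sqrt{8\log4/k}\le4/\sqrt k$. So $|\bar f(\ph)-\w\cdot\ph|\le6R\|\ph\|/\sqrt k$. Let $\bar\Q$ denote iterated utilities under the reward $\bar f$. By \eqref{eq:norm}, for every policy,
\begin{equation}\label{eq:bar}
|\bar\Q-\Q|\le6R/\sqrt k.
\end{equation}

\paragraph{Part (a).} By \eqref{eq:sf} and concavity of $U$,
\begin{equation}\label{eq:sub}
\tilde\Q_h^{\pi_i}(s,a)\le U\big[\bar f(\ph_h)+\tilde\Q_{h+1}^{\pi_i}(s',\pi_{i,h+1}(s'))\big].
\end{equation}
Let $G_h=\max_i\tilde\Q_h^{\pi_i}$. By \eqref{eq:gpi} and monotonicity, $G_h(s,a)\le U[\bar f(\ph_h)+G_{h+1}(s',\pi_{h+1}(s'))]$. Backward induction gives $G_h\le\bar\Q_h^\pi$, and \eqref{eq:bar} gives (a).

\paragraph{Part (b).} Each of \eqref{eq:k1} and \eqref{eq:k2} implies $6R/\sqrt k\le\eps$. Induction on \eqref{eq:sub} gives $\tilde\Q^{\pi_i}\le\bar\Q^{\pi_i}\le\Q^{\pi_i}+\eps$. It remains to prove $\Q^{\pi_i}-\tilde\Q^{\pi_i}\le\eps$, since the GPI bound then follows from (a).

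On the tree of $\pi_i$ from $(h,s,a)$, put
\[
X=\sum_t\w\cdot\ph_t,\qquad X_j=\sum_tf_j(\ph_t),\qquad Z_j=\sum_t\|\ph_t\|\,|e_j(v,\hat x_t)|,
\]
omitting terms with $\ph_t=0$. Then $|X|,|X_j|\le R$, and $|X-X_j|\le R(Z_j+2/\sqrt k)$ by \eqref{eq:point}. The weights $\|\ph_t\|$ sum to at most one and $z\mapsto e^{kz^2/8}$ is convex. Placing the remaining weight at $z=0$, Lemma~\ref{lem:sampler} gives
\begin{equation}\label{eq:mgf}
\avg_j\exp(kZ_j^2/8)\le4\qquad\text{on every trajectory.}
\end{equation}
Let $\nu_j$ support $V$ at $X_j$. By \textbf{A1},
\begin{equation}\label{eq:err}
\Q^{\pi_i}_h(s,a)-\tilde\Q^{\pi_i}_h(s,a)=\avg_j(V[X]-V[X_j])\le\avg_j\E_{\nu_j}[X-X_j].
\end{equation}

Assume \eqref{eq:k1}. By \textbf{A2}, $\E_{\nu_j}[kZ_j^2/8]\le2|\beta|R+\log\E e^{kZ_j^2/8}$. Averaging over $j$, and using \eqref{eq:mgf} and Jensen's inequality,
\[
\avg_j\E_{\nu_j}Z_j\le\sqrt{8(2|\beta|R+\log4)/k}\le4\sqrt{(1+|\beta|R)/k}.
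\]
Hence \eqref{eq:err} is at most $6R\sqrt{(1+|\beta|R)/k}\le\eps$.

Assume \eqref{eq:k2}. Put $\eta=\eps/(10R)$ and $E_j=\{Z_j>\eta\}$. Then $2/\sqrt k\le\eta$, and \eqref{eq:mgf} gives $\avg_j\PP(E_j)\le4e^{-k\eta^2/8}\le\eta p$. At most a fraction $\eta$ of the indices have $\PP(E_j)\ge p$, and these contribute at most $2R\eta$ to \eqref{eq:err}. For any other index, the definition of $p$ and \textbf{A1} give
\[
-R<V[-(R/\eta)\one_{E_j}]\le2R-(R/\eta)\nu_j(E_j),
\]
so $\nu_j(E_j)\le3\eta$. Since $X-X_j$ is at most $2R\eta$ off $E_j$ and at most $2R$ on it, $\E_{\nu_j}[X-X_j]\le8R\eta$. Thus \eqref{eq:err} is at most $10R\eta=\eps$. \qed

\subsection{Proofs of Theorem \ref{thm:lower}, Theorem \ref{thm:main} and Corollary \ref{cor:rates}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n$ be the integer part in the statement, assume $n\ge1$, and put $\eta=\eps/R$. Since $p_T(R,6\eps)<\eta/n$, there is a tree of depth $T$ with an event $E$ such that $\PP(E)\le\eta/n$ and $V[-R\one_E]\le-6\eps$. There are also unit vectors $v_1,\dots,v_n\in\R^d$ with $|v_i\cdot v_j|\le\eta$ for $i\ne j$. Indeed, for random normalized sign vectors each pair fails with probability at most $2e^{-d\eta^2/2}\le2/n^2$.

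Given $b\in\{0,1\}^n$, run $n$ independent copies of the tree in parallel, with events $E_1,\dots,E_n$. The states of the MDP are the nodes of this product. One further deterministic step emits the feature $-b_jv_j$ if $E_j$ is the only event that occurred, and $0$ if there is no such $j$. All other features are zero. Let $X$ be the return on the task $\w_i=Rv_i$.

If $b_i=0$, then $X\ge-\eps$, so the utility is at least $-\eps$. If $b_i=1$, then $X\le\eps-R\one\{\text{only }E_i\text{ occurs}\}$. Averaging over all copies except the $i$-th gives
\[
\E'X\le\eps-R(1-\eta)\one_{E_i}\le2\eps-R\one_{E_i}.
\]
By \textbf{A3}, the utility is at most $-4\eps$. Apply Lemma~\ref{lem:index} with $t=-5\eps/2$.

For the last claim, add an initial action that leads with certainty to the final feature $(0,\dots,0,-5\eta/2)\in\R^{d+1}$, and use the tasks $(Rv_i,R)$. This action has utility $-5\eps/2$, which differs from that of the original action by more than $\eps$. A correct selection therefore reveals $b_i$, and the proof of Lemma~\ref{lem:index} applies.
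\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (I), we may assume $\eps\le R$. By Lemma~\ref{lem:rare}(1), one $k=k(U,R,\eps)$ satisfies \eqref{eq:k2} for all $T$, and Theorem~\ref{thm:upper} applies. For (II), take $R=M$ from Lemma~\ref{lem:rare}(2) and $\eps=1/6$. For large $T$, Theorem~\ref{thm:lower} gives the bound $\lfloor e^{cd}\rfloor/13\ge e^{cd}/26$ with $c=1/(144M^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
The lower bounds follow from Theorem~\ref{thm:lower} once $p_T(1,\frac12)\le2e^{-K}$. Case (1) is Lemma~\ref{lem:rare}(3). In case (2), let $E$ be the event that $T$ successive trials of probability $\alpha$ all succeed, so that $V[-\one_E]=-1$. In case (3), any event of probability $e^{-|\beta|/2}$ has $U_\beta[-\one_E]\le-1/2$.

The upper bound in case (3) is \eqref{eq:k1}. In case (2), $\mathrm{CVaR}_\alpha[X]\ge\E X/\alpha$ for $X\le0$. Hence $p_{T+1}(M,c)\ge\alpha^{T+1}c/M$, and \eqref{eq:k2} applies.
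\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

A law-invariant utility cannot see the names of outcomes, but it can tell outcomes apart by their probabilities. We use this to build one utility that tests membership in arbitrary families of sets.

\paragraph{Ingredients.}
For each $\ell\ge1$, fix a family $\mathcal F_\ell$ of at least $e^{\ell/8}$ subsets of $\{1,\dots,2\ell\}$, each of size $\ell$, with pairwise intersections at most $3\ell/4$. To obtain it, greedily choose a binary code of length $\ell$ and distance at least $\ell/4$, and let each bit select one element of a pair.

Let $y=(y_1,\dots,y_{2\ell})$ have independent coordinates, where $y_j$ is a Bernoulli variable with parameter $p_j=41^{-2j}$, standardized to mean zero and variance one. Put $Y_S=\ell^{-1/2}\sum_{j\in S}y_j$, and let $K_\ell\ge1$ be the maximum of $\|y\|$. If $y'$ is a copy of $y$, coupled with it in any way, then for $j\le l$,
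\[
\E[y_jy'_l]\le\frac{p_l-p_jp_l}{\sqrt{p_j(1-p_j)p_l(1-p_l)}}\le\sqrt{p_l/p_j}=41^{-(l-j)},
\]
and symmetrically for $j\ge l$. Summing, for distinct $S,S'\in\mathcal F_\ell$,
\begin{equation}\label{eq:cross}
\E[Y_SY'_{S'}]\le\tfrac34+\tfrac2{40}=\tfrac45.
\end{equation}

\paragraph{The Utility.}
Put $\lambda=\sqrt{|\beta|/80}\ge1$. Enumerate all pairs $(\ell,\mathcal C)$ with $\mathcal C\subseteq\mathcal F_\ell$. Assign to each pair a number $0<\tau\le1/(20\lambda\ell K_\ell)$ with $\tau^{-2}$ an integer, so that each $\tau$ is at most $1/(20\lambda)$ times the previous one. For each pair and each $S\in\mathcal C$, define the \emph{tilt}
\[
\xi=\frac{1-z}{1-\tau^2}\,(1+\lambda\tau Y_S),
\]
where $z$ is Bernoulli with parameter $\tau^2$ and independent of $y$. Then $\xi\ge0$, $\E\xi=1$ and
\[
\Var\xi=\frac{(1+\lambda^2)\tau^2}{1-\tau^2}\le4\lambda^2\tau^2=\frac{|\beta|\tau^2}{20}.
\]
Define
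\[
U[X]=\min\Big\{\E X,\ \inf\big(\E[\xi X]+\tau^2/20\big)\Big\},
\]
where the infimum is over all tilts, each with its own $\tau$, and over all couplings of $\xi$ with $X$. This is a law-invariant infimum of monotone affine maps that commute with adding constants, and $U[0]=0$. So $U$ is a concave utility, and $U\ge U_\beta$ by \eqref{eq:gibbs}.

\paragraph{The Instances.}
Fix $(\ell,\mathcal C)$ with its $\tau$, and put $\mu=1/(25\sqrt\ell)$. A walk in $\R^{2\ell}$ starts at $0$ and runs for $\tau^{-2}$ steps. At each step it draws a fresh $(z,y)$ and moves by $-\mu\tau y$. If $z=1$, it is then \emph{stopped} and moves no further. Let $x$ be its final position, and let $\Pi$ be the projection onto the ball of radius $1/2$. One last step emits the only non-zero feature, $(\frac12\one_{\rm stopped},\Pi x)$.

For $S\in\mathcal F_\ell$, use the task $\w_S=\frac12(1,\ell^{-1/2}\one_S)$. Then \eqref{eq:norm} holds with $R=1$. With $L(x)=\frac12\ell^{-1/2}\sum_{j\in S}x_j$, the return and its unprojected version are
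\[
X'=\tfrac14\one_{\rm stopped}+L(\Pi x),\qquad X=\tfrac14\one_{\rm stopped}+L(x).
\]

\paragraph{The Projection Error.}
We have $|X-X'|\le D/2$, where $D=(\|x\|-\frac12)_+$. For a unit vector $\theta$, $|20\ell\mu\tau\,\theta\cdot y|\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$ at each step gives $\E e^{20\ell\theta\cdot x}\le e^{400\ell^2\mu^2}=e^{0.64\ell}$. There is a set of at most $5^{2\ell}$ unit vectors with $\|x\|\le2\max_\theta\theta\cdot x$ for all $x$. Therefore
\[
\E e^{10\ell D}\le1+e^{-5\ell}\,25^\ell e^{0.64\ell}\le2.
\]
By \textbf{A2}, any law $\nu$ with $V[Y]\le\E_\nu Y+2$ for all $Y$ satisfies
\begin{equation}\label{eq:proj}
\E_\nu|X-X'|\le\frac{2|\beta|+\log2}{20\ell}\le0.15\,|\beta|/\ell.
\end{equation}

\paragraph{The Case $S\in\mathcal C$.}
Let $\nu$ reweight every step of the unstopped walk by the tilt of $S$, evaluated at that step's $(z,y)$. Each of the $\tau^{-2}$ steps costs at most $\tau^2/20$, so $V[Y]\le\E_\nu Y+1/20$ for all $Y$. Under $\nu$ the walk is never stopped, and $Y_S$ has mean $\lambda\tau$ at each step. Hence $\E_\nu X=-\mu\lambda/2$, and by \eqref{eq:proj},
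\begin{equation}\label{eq:in}
V[X']\le\tfrac1{20}-0.5\mu\lambda+0.15|\beta|/\ell.
\end{equation}

\paragraph{The Case $S\notin\mathcal C$.}
Put $g=\frac1{20}-0.45\mu\lambda$ and $W=z/5-\mu\tau Y_S/2$. We claim that $U[W]\ge\tau^2g$. The mean of $W$ is $\tau^2/5\ge\tau^2g$, and its standard deviation is at most $\tau/2$. For a tilt belonging to another pair, with parameter $\tau'$, the Cauchy--Schwarz inequality gives
\[
\E[\xi W]+\tau'^2/20\ge\tau^2/5-\lambda\tau\tau'+\tau'^2/20\ge3\tau^2/20,
\]
because $\tau'\le\tau/(20\lambda)$ or $\tau'\ge20\lambda\tau$.

A tilt of the present pair belongs to some $S'\ne S$, and can be written as a function of a copy $(z',y')$ of $(z,y)$. The variable
\[
\xi-1-\lambda\tau Y'_{S'}=\frac{\tau^2-z'}{1-\tau^2}\,(1+\lambda\tau Y'_{S'})
\]
has mean absolute value $2\tau^2$. By \eqref{eq:cross}, $\E[\xi Y_S]\le0.8\lambda\tau+2\tau^2K_\ell\le0.9\lambda\tau$. As $\E[\xi z]\ge0$, we get $\E[\xi W]+\tau^2/20\ge\tau^2g$. This proves the claim.

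We now show by induction on $t$ that the value of $X$ at an unstopped node with position $x$ and $t$ steps left is at least $L(x)+t\tau^2g$. This is clear for $t=0$. A stopped node at position $x$ has value $L(x)+\frac14$, and $\frac14-(t-1)\tau^2g\ge\frac15$. So the value after one step is at least $L(x)+(t-1)\tau^2g+W$, and the claim completes the induction. Thus $V[X]\ge g$. Applying \textbf{A1} and \eqref{eq:proj} to a law supporting $V$ at $X'$,
\begin{equation}\label{eq:out}
V[X']\ge\tfrac1{20}-0.45\mu\lambda-0.15|\beta|/\ell.
\end{equation}

\paragraph{Counting.}
The bounds \eqref{eq:in} and \eqref{eq:out} do not depend on $\mathcal C$. They differ by at least $\sqrt{|\beta|/\ell}/4500-0.3|\beta|/\ell$. For $\eps\le10^{-10}$, take $\ell=\lfloor10^{-9}|\beta|/\eps^2\rfloor$. Then $10^9\eps^2\le|\beta|/\ell\le2\cdot10^9\eps^2$, so the difference exceeds $6\eps$. Also $2\ell+1\le d$. Pad the finitely many instances with this $\ell$ to dimension $d$ and to a common horizon. Lemma~\ref{lem:index}, with $b$ the indicator of $\mathcal C$, gives $B_U\ge e^{\ell/8}/13$. \qed

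\subsection{Proof of Theorem \ref{thm:analytic}}\label{app:analytic}

Put $M=3R$. All constants in this section, including those in $O(\cdot)$, depend only on $U$ and $R$. We first study one step, and then show that the estimates survive any number of steps.

\begin{lemma}\label{lem:local}
There are $r>0$ and $C\ge1$ such that the following hold on every finite probability space, for every real $X$ with $|X|\le M$. The map $Z\mapsto U[X+Z]$ extends holomorphically to complex $Z$ with $\|Z\|_\infty<r$. Its derivative at $0$ is $Z\mapsto\E[\xi Z]$, where $\E\xi=1$, $1/C\le\xi\le C$ and $\Var\xi\le C\Var X$. Moreover,
\begin{equation}\label{eq:rem}
\big|U[X+Z]-U[X]-\E[\xi Z]\big|\le C\,\E\big[\xi\,|Z-\E[\xi Z]|^2\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $q=u$ for a shortfall utility and $q=u'-1$ for an OCE. The root, respectively the maximizer, is the solution $t\in[-M,M]$ of $\E q(X-t)=0$. Put $Y=X-t$ and $\xi=u'(Y)/\E u'(Y)$. On $[-2M,2M]$, the function $u'$ is Lipschitz and lies between positive constants, which gives the bounds on $\xi$. On the same interval $q'$ has constant sign and is bounded away from zero. The function $u$ extends holomorphically to a neighborhood of this interval.

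For small $r$, $\|Z\|_\infty<r$ and $|\zeta|\le2r$, Taylor's theorem gives
\[
\E q(Y+Z-\zeta)=\E[q'(Y)]\,(Z_q-\zeta)+O(\E|Z-\zeta|^2),\qquad Z_q=\frac{\E[q'(Y)Z]}{\E q'(Y)}.
\]
On $|\zeta|=2r$ we have $|Z_q-\zeta|\ge r$, while the remainder is $O(r^2)$. By Rouch\'e's theorem, for small $r$ there is exactly one root $\zeta(Z)$ in $|\zeta|<2r$. It is simple, hence holomorphic in $Z$, and it is real when $Z$ is real. It satisfies $\zeta=Z_q+O(\E|Z|^2+|\zeta|^2)$. For small $r$ this gives $|\zeta|^2=O(\E|Z|^2)$.

For a shortfall utility, $U[X+Z]=t+\zeta$ and $Z_q=\E[\xi Z]$. For an OCE, $U[X+Z]=t+\zeta+\E u(Y+Z-\zeta)$ and $\E u'(Y)=1$. In both cases these formulas define the extension and give
\[
U[X+Z]=U[X]+\E[\xi Z]+O(\E|Z|^2).
\]
By the identity theorem, the extension commutes with adding complex constants. Halve $r$, apply the last estimate to $Z-\E[\xi Z]$, and use the lower bound on $\xi$ to obtain \eqref{eq:rem}.
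\end{proof}

Two of these extensions agree where both are defined, since the overlap is convex and contains an open set of real points. From now on, decrease $r$ so that $r\le\min\{R,1/(3C)\}$.

\begin{lemma}\label{lem:global}
There are $C'>0$ and $c\in(0,1)$ such that the following hold on every tree.
\begin{enumerate}[label=(\arabic*)]
\item For real $X$ with $|X|\le M$ and complex $Z$ with $\|Z\|_\infty<r$, the recursion defining $V[X+Z]$ is well defined and holomorphic in $Z$, and $|V[X+Z]-V[X]|\le\|Z\|_\infty$.
\item If $W,W'$ have real parts bounded by $2R$ and imaginary parts bounded by $r/4$, then $|V[W]-V[W']|\le C'(\E|W-W'|)^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In one step, put $z=\E[\xi Z]$ and $v=\E[\xi|Z-z|^2]\le r^2$. By \eqref{eq:rem},
\[
|U[X+Z]-U[X]|^2\le(|z|+Cv)^2\le|z|^2+(2Cr+C^2r^2)v\le|z|^2+v=\E[\xi|Z|^2]\le\|Z\|_\infty^2.
\]
Thus the perturbation does not grow from one level to the next. The unperturbed node values lie in $[-M,M]$, so (1) follows by induction.

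(2) We first treat real payoffs. Let $|X|\le M$, and let $\nu$ reweight each step by its density $\xi$ from Lemma~\ref{lem:local}. This law is the gradient of $V$ at $X$, so it supports $V$ there. The function $F(v)=9M^2-(v-M)^2$ is increasing on $[-M,M]$, with values in $[5M^2,9M^2]$. Consider a node whose children have values $Y$, and let $v=U[Y]$. By concavity, $0=U[0]\le v-\E[\xi Y]$. Hence
\[
\E[\xi F(Y)]=F(\E[\xi Y])-\E\big[\xi(Y-\E[\xi Y])^2\big]\le F(v)-\Var(Y)/C.
\]
For $0<\vartheta\le1$, the function $G(x)=x^{1+\vartheta}-x$ vanishes at $1$, and its first two derivatives are $O(\vartheta)$ on $[1/C,C]$. Since $\E\xi=1$ and $\Var\xi\le C\Var Y$,
\[
\E[G(\xi)F(Y)]=\E G(\xi)\,\E F(Y)+\operatorname{Cov}(G(\xi),F(Y))=O(\vartheta\Var Y).
\]
For a small constant $\vartheta$, adding the last two displays gives $\E[\xi^{1+\vartheta}F(Y)]\le F(v)$. Iterating over the tree yields $\E(d\nu/d\PP)^{1+\vartheta}\le9/5$. By \textbf{A1}, H\"older's inequality and symmetry, all real $X,X'$ bounded by $M$ satisfy
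\begin{equation}\label{eq:holder}
|V[X]-V[X']|=O\big((\E|X-X'|)^{\vartheta/(1+\vartheta)}\big).
\end{equation}

Now let
\[
H(z)=V[\operatorname{Re}W+z\operatorname{Im}W]-V[\operatorname{Re}W'+z\operatorname{Im}W'].
\]
By (1), $H$ is holomorphic on $|z|<4$ and bounded by $2M$. For $z\in[-2,2]$, the two payoffs are real, bounded by $M$, and differ by at most $3|W-W'|$, so \eqref{eq:holder} applies. The two-constants theorem on the upper half-disc of radius $2$ states that
\[
|H(i)|\le(2M)^{1-\omega}\sup_{[-2,2]}|H|^{\omega},
\]
where $\omega\in(0,1)$ is the harmonic measure of the diameter seen from $i$. This proves (2) with $c=\omega\vartheta/(1+\vartheta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Use the probes of Appendix~\ref{app:complex}. On the tree of $\pi$ from $(h,s,a)$, let $X=\sum_t\w\cdot\ph_t$ and $X_\theta=\sum_tf_\theta(\ph_t)$. Every sum of probe rewards along a trajectory has real part bounded by $2R$ and imaginary part bounded by $r/4$. By Lemma~\ref{lem:global}(1), and since the extension commutes with adding constants, \eqref{eq:sf} is well defined. Its solution for the probe $f_\theta$ is $V[X_\theta]$, and $|V[X_\theta]|\le3R$. Since $L_\w$ is the likelihood ratio of a Gaussian shift,
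\begin{equation}\label{eq:shift}
\E_\theta\big[L_\w(\theta)V[X_\theta]\big]=\E_\theta V[X_{\w+\theta}].
\end{equation}

Call step $t$ \emph{good} if $|\theta\cdot\ph_t|\le r\|\ph_t\|/4$, and let $Z_\theta$ be the sum of $\theta\cdot\ph_t$ over the good steps. Then $\|Z_\theta\|_\infty\le r/4$. For a complex number $z$ with $|z|=1$, we have $Z_{z\theta}=zZ_\theta$, and $z\theta$ has the law of $\theta$. The mean value property of $z\mapsto V[X+zZ_\theta]$ therefore gives
\[
\E_\theta V[X+Z_\theta]=V[X].
\]
At a good step, $X_{\w+\theta}$ and $X+Z_\theta$ receive the same reward. At any other step the rewards differ by at most $4R\|\ph_t\|$, and for fixed $\ph_t$ this happens with probability at most $e^{-r^2/(32\sigma^2)}$. By Lemma~\ref{lem:global}(2) and Jensen's inequality,
\[
\big|\E_\theta V[X_{\w+\theta}]-V[X]\big|\le C'\big(4Re^{-r^2/(32\sigma^2)}\big)^c.
\]
This is at most $\eps/3$ when $\sigma^{-2}=C_1\log(2/\eps)$ for a large constant $C_1$.

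Next, $\E_\theta L_\w^2\le K:=e^{R^2/\sigma^2}=(2/\eps)^{C_1R^2}$. Truncating $L_\w$ at $\Lambda=9RK/\eps$ changes the left side of \eqref{eq:shift} by at most $3RK/\Lambda=\eps/3$. Finally, $\operatorname{Re}\bm\psi\cdot\bm\kappa(\w)$ is an average of $N$ independent variables in $[-3R\Lambda,3R\Lambda]$. By Hoeffding's inequality, it is within $\eps/3$ of its mean with probability at least $1-\delta$ once $N\ge162R^2\Lambda^2\eps^{-2}\log(2/\delta)$. This threshold is at most $(2/\eps)^{C(U,R)}\log(2/\delta)$.
\end{proof}

\end{document}
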